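# Short proofs for verification and search on causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Choo, Shiragur and Bhattacharyya proved that a set of interventions verifies a causal DAG if and only if it separates all of its covered edges. We give a short proof of this theorem that uses no orientation rules, no induction and no structure theory of essential graphs. Once two equivalent DAGs are restricted to a suitable set of vertices, a sink of one and a sink of the other are the endpoints of a covered edge. We also give an elementary proof of their adaptive search theorem, with a stronger bound. On $n$ vertices, $3\lceil\log_2 n\rceil\cdot\nu_k$ interventions of size at most $k$ suffice, where $\nu_k$ is the number needed for verification. The previous bound for $k>1$ was $O(\log n\cdot\log k\cdot\nu_k)$.

## 1 Introduction

Observational data determines a causal DAG only up to Markov equivalence, and the remaining edge directions must be found by experiment. Choo, Shiragur and Bhattacharyya [CSB22] studied how many ideal interventions this takes, under the Markov, faithfulness and causal sufficiency assumptions. They posed two problems about an unknown DAG $G^*$ whose equivalence class is known.

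**Definition 1 (Search problem).** Identify $G^*$ using as few interventions as possible.

**Definition 2 (Verification problem).** Given a DAG $G$ in the class, decide whether $G=G^*$ using as few interventions as possible.

Their main theorem characterizes the intervention sets that single out $G$ within its class. Their verification algorithms are all derived from it. They also showed that search costs only logarithmic factors more than verification.

**Contributions.**

1. **Verification.** We prove the characterization for arbitrary DAGs and arbitrary intervention sets. The only outside fact used is the description of Markov equivalence by skeletons and v-structures.
2. **Adaptive search.** We prove the search theorem for all intervention sizes at once, including proofs of the lower bound and separator theorem that it needs. The algorithm is simpler than the original and saves a factor of $\log k$.

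**Outline.** Section 2 fixes notation and reviews earlier proofs. Section 3 states the results and Section 4 explains the ideas. Complete proofs are in Appendices A and B.

## 2 Preliminaries and related work

### Graph notions

All DAGs are finite, with vertex set $V$ and $n=|V|$ unless stated otherwise. We write $u\sim v$ for adjacency, $Pa(v)$ for the parents of $v$, and $G[H]$ for the subgraph induced by $H\subseteq V$. The *head* of an arc $u\to v$ is $v$, and a *sink* is a vertex without children. Cliques and connectivity refer to the skeleton, which is the underlying undirected graph.

A *v-structure* is a triple $u\to v\gets w$ with $u\not\sim w$. Two DAGs are *Markov equivalent* exactly when they have the same skeleton and the same v-structures [VP90]. The equivalence class of $G$ is $[G]$.

### Interventions and verifying sets

An *intervention* is a set $S\subseteq V$, and $G_S$ is obtained from $G$ by deleting the arcs with head in $S$. Let $\mathcal I\subseteq 2^V$ be an intervention set. DAGs $G$ and $G'$ are *$\mathcal I$-equivalent* if $G_S$ and $G'_S$ are Markov equivalent for every $S\in\mathcal I\cup\{\emptyset\}$.

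The *$\mathcal I$-essential graph* $\mathcal E_{\mathcal I}(G)$ has the skeleton of $G$. An edge is *oriented* in it if all DAGs $\mathcal I$-equivalent to $G$ give it the same direction, and *unoriented* otherwise. Its *chain components* are the vertex sets of the connected components formed by the unoriented edges. For $\mathcal I=\emptyset$ we write $\mathcal E(G)$.

**Definition 3 (Verifying set).** $\mathcal I$ is a *verifying set* for $G$ if $\mathcal E_{\mathcal I}(G)=G$, that is, if no other DAG is $\mathcal I$-equivalent to $G$. We write $\nu_k(G)$ for the least size of a verifying set whose interventions have at most $k$ vertices each.

An intervention $S$ *separates* an edge if it contains exactly one endpoint, and $\mathcal I$ separates an edge if some $S\in\mathcal I$ does. An edge separated by $S$ is present in $G_S$ precisely when it points out of $S$. Hence

$$\mathcal I\text{-equivalent DAGs agree on every edge that }\mathcal I\text{ separates.}\tag{1}$$

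### Covered edges

**Definition 4 (Covered edge).** An arc $x\to y$ is a *covered edge* if $Pa(y)=Pa(x)\cup\{x\}$.

### 2.1 Related work

**Proofs of the characterization.** The proof in [CSB22] rests on the completeness of Meek's four orientation rules [Mee95]. Necessity is checked rule by rule. Sufficiency is an induction along a topological ordering, with an extremal choice and a case analysis in each step.

**Covered edge reversals.** A shorter route goes through two lemmas of Chickering [Chi95, Lemmas 1 and 2]. The observational case of our Lemma 7 and the statement of our Lemma 8 are his. Interventional versions appear in, for example, [WSYU17, MC23]. The real work is in Lemma 8, and the two closest proofs are as follows.

- Chickering takes the earliest head of a reversed arc, and then the latest tail of a reversed arc into it. He excludes each way in which this arc could fail to be covered.
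- Kočka, Bouckaert and Studený [KBS01, Lemma 4.2] use induction on the number of vertices. They take a sink of one DAG and an earliest child of it in the other, and prove the two inclusions between parent sets by different arguments.

We borrow the earliest head from the first proof and the sink from the second. Our addition is a restriction to ancestors that makes *both* endpoints sinks. This removes the second extremal choice and the induction, and turns the two inclusions into one symmetric observation. These two proofs are already short, so the saving over them is smaller than the saving over [CSB22].

**Adaptive search.** The use of clique separators for search, and the charging of each round to the verification number, are due to [CSB22]. Their analysis invokes a decomposition lemma for essential graphs [HB14], a lower bound proved with directed clique trees [SMG+20], the chordal separator theorem [GRE84], and a labelling scheme [SKDV15]. The labelling scheme causes the factor $\log k$, which persists in later work [CS23a, CS23b, CGB23].

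The statements of our three search lemmas are known. Lemma 9 is part of the structure theory in [HB12, CS23a]. Lemma 10 is the bound of [SMG+20, Lemma 6], which was strengthened in [PSS22] using special topological orderings. Lemma 11, and in essence its construction, come from [GRE84]. We have not seen the counting proof of Lemma 10 or the removal of $\log k$ elsewhere.

## 3 Results

### 3.1 Verification

The following is the main theorem of [CSB22], where it is Theorem 9.

**Theorem 5.** *Let $G\in[G^*]$ and $\mathcal I\subseteq 2^V$. Then $\mathcal I$ is a verifying set for $G$ if and only if it separates each covered edge of $G$ that $\mathcal E(G^*)$ leaves unoriented.*

### 3.2 Adaptive search

The next theorem implies Theorems 15 and 16 of [CSB22]. Those give the bounds $O(\log n\cdot\nu_1(G^*))$ for $k=1$ and $O(\log n\cdot\log k\cdot\nu_k(G^*))$ for $k>1$.

**Theorem 6.** *Given $\mathcal E(G^*)$ and $k\ge1$, Algorithm 1 adaptively chooses a set $\mathcal I$ of interventions, each of size at most $k$, such that $\mathcal E_{\mathcal I}(G^*)=G^*$ and*

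$$|\mathcal I|\le 3\lceil\log_2 n\rceil\cdot\nu_k(G^*).$$

*The algorithm is deterministic and runs in polynomial time.*

## 4 Overview of techniques

### 4.1 Verification

We compare $G$ directly with a rival DAG $G'$. An unseparated covered edge yields a rival by reversal. Conversely, given a rival, we find adjacent vertices $x$ and $y$ that are sinks of $G'$ and $G$ respectively, after discarding irrelevant vertices. An edge into a sink avoids all v-structures only if its tail is adjacent to every other neighbour of that sink. Applying this once in each DAG shows that $x$ and $y$ have the same other neighbours, and the edge between them turns out to be covered.

### 4.2 Search

Each chain component has a clique whose removal leaves pieces of at most half its size (Lemma 11). The algorithm of [CSB22] orients this clique completely before moving on. We only cut it in two, which is enough to halve the component and needs no labelling scheme.

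**Algorithm 1.** Start with $\mathcal I=\emptyset$. While $\mathcal E_{\mathcal I}(G^*)$ has an unoriented edge, perform the following round.

1. In each chain component $H$ with $|H|\ge2$, find a clique $K_H$ as in Lemma 11.
2. Put $\lceil|K_H|/2\rceil$ vertices of each $K_H$ into a set $Q_1$, and its other vertices into a set $Q_2$. Both sets start the round empty.
3. For $j=1,2$, partition $Q_j$ into $\lceil|Q_j|/k\rceil$ sets of size at most $k$. Intervene on each of these sets and add it to $\mathcal I$.

To pay for a round, we walk backwards from $K_H$ in $G^*[H]$, always moving to the latest parent. The in-degree falls by at most one per step, and it falls only along covered edges. The walk therefore meets at least $|K_H|-1$ covered edges, all of which a verifying set must separate.

As in [CSB22], the algorithm has access to $\mathcal E_{\mathcal I}(G^*)$ after each round. This graph is computed in polynomial time by adding the directions of the separated edges to $\mathcal E(G^*)$ and closing under Meek's rules [Mee95, HB12]. We use this fact only for the running time.

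**Conclusion and limitations.** Both theorems follow from elementary facts about sinks, parents and v-structures. The model is that of [CSB22], so sampling error, soft interventions and hidden variables are not addressed. We have not optimized the constant 3.

## A Verification

**Lemma 7 (Necessary).** *If $\mathcal I$ does not separate a covered edge $x\to y$ of $G$, then reversing that edge gives a DAG $G'$ that is $\mathcal I$-equivalent to $G$.*

*Proof.* The vertices $x$ and $y$ have the same other parents. So moving $y$ to just before $x$ in a topological ordering of $G$ gives one of $G'$. For the same reason, the edge $x\sim y$ lies in no v-structure of either DAG. Thus $G'$ is a DAG that is Markov equivalent to $G$.

Let $S\in\mathcal I$. If $x,y\in S$, then $G_S=G'_S$. Otherwise $x,y\notin S$, so $G'_S$ arises from $G_S$ by reversing a covered edge, and the previous paragraph applies. ∎

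**Lemma 8 (Sufficient).** *If $G\ne G'$ are Markov equivalent, then some covered edge of $G$ is reversed in $G'$.*

*Proof.* Among the heads of arcs of $G$ that are reversed in $G'$, let $y$ be the earliest in a topological ordering of $G$. Restrict both DAGs to $y$ and its ancestors in $G$. They still have the same skeleton and v-structures, and no remaining vertex loses a parent in $G$. Now $y$ is the only sink of $G$, and the only head of a reversed arc.

Let $x$ be any sink of $G'$. Since $y$ has a child in $G'$, we have $x\ne y$, so $x$ has a child in $G$. Every arc of $G$ leaving $x$ is reversed, so $y$ is its only child.

The reversed edge $x\sim y$ lies in no v-structure of either DAG. As $y$ is a sink of $G$, every other neighbour of $y$ is therefore adjacent to $x$. Symmetrically, every other neighbour of $x$ is adjacent to $y$. In $G$, these common neighbours are parents of both vertices, so $Pa(y)=Pa(x)\cup\{x\}$. ∎

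**Proof of Theorem 5.** If $\mathcal I$ fails to separate some covered edge of $G$, then it is not a verifying set, by Lemma 7. Conversely, if $\mathcal I$ is not a verifying set, then some $G'\ne G$ is $\mathcal I$-equivalent to $G$. By Lemma 8, $G'$ reverses a covered edge of $G$. That edge is unoriented in $\mathcal E(G^*)$ because $G,G'\in[G^*]$, and by (1) it is not separated by $\mathcal I$. ∎

## B Search

**Lemma 9.** *Let $H$ be a chain component of $\mathcal E_{\mathcal I}(G^*)$. In $G^*$, all vertices of $H$ have the same parents outside $H$, and $G^*[H]$ has no v-structure.*

*Proof.* Call the DAGs $\mathcal I$-equivalent to $G^*$ *candidates*. Let $x\sim y$ be an unoriented edge in $H$, and fix a candidate $D$ containing $x\to y$. Consider any oriented edge $z\to x$. Some candidate contains $z\to x\gets y$, and an unoriented edge lies in no v-structure, so $z\sim y$. By acyclicity, $z\to y$ in $D$.

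Edges with just one endpoint in $H$ are oriented, and so are the edges of v-structures. We obtain two conclusions.

- If $z\notin H$ is a parent of $x$, then $z\to y$ in $D$, and hence in every candidate.
- If $z\to x\gets z'$ is a v-structure, then $z\to y\gets z'$ is a v-structure of $D$, and hence of every candidate.

Since $H$ is connected by unoriented edges, both properties spread from $x$ to all of $H$. The first gives the claim about parents. The second makes $z$ a parent of every vertex of $H$, so $z\notin H$, and the v-structure does not lie inside $H$. ∎

**Lemma 10.** *If a DAG without v-structures has a clique of size $\omega$, then every vertex cover of its covered edges has at least $\lfloor\omega/2\rfloor$ vertices.*

*Proof.* Fix a topological ordering, and let $p$ be the latest parent of a vertex $v$. The parents of $v$ are pairwise adjacent, so

$$Pa(v)\subseteq Pa(p)\cup\{p\}.$$

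Stepping from $v$ to $p$ thus lowers the in-degree by at most one. If it does lower it, the inclusion is an equality and $p\to v$ is covered.

Start at the latest vertex of the clique, which has in-degree at least $\omega-1$, and take such steps until the in-degree is $0$. The resulting path contains at least $\omega-1$ covered edges. Any vertex meets at most two of them, so a cover needs at least $\lceil(\omega-1)/2\rceil=\lfloor\omega/2\rfloor$ vertices. ∎

**Lemma 11.** *A connected DAG $D$ on $h$ vertices without v-structures has a clique $K$ such that each component of $D-K$ has at most $h/2$ vertices. Such a clique can be found from the skeleton in polynomial time.*

*Proof.* Let $v_1,\dots,v_h$ be a topological ordering. Take the largest $i$ such that $D[\{v_i,\dots,v_h\}]$ has a component $B$ with more than $h/2$ vertices. By maximality, $v_i\in B$. Let $K=Pa(v_i)\cup\{v_i\}$, which is a clique.

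Suppose $u\notin B$ has a neighbour in $B$. Then $u$ precedes $v_i$. Take a shortest path from $u$ to $v_i$ in the skeleton of $D[B\cup\{u\}]$. If it had inner vertices, its latest vertex would be inner and would form a v-structure with its two neighbours on the path. Hence $u\in Pa(v_i)$.

So each component of $D-K$ either avoids $B$ or lies in $B\setminus\{v_i\}$. In the first case it has fewer than $h/2$ vertices. In the second it has at most $h/2$, by maximality of $i$.

Given only the skeleton, repeatedly remove a vertex whose remaining neighbours form a clique, and direct its remaining edges towards it. Such a vertex always exists, namely a sink of $D$ restricted to the remaining vertices. The result is a DAG with the same skeleton and no v-structures, to which the construction above applies. ∎

**Proof of Theorem 6.** By Lemma 9, Lemmas 10 and 11 apply to $G^*[H]$ for every chain component $H$. In particular, each round takes polynomial time.

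*Number of rounds.* After a round, each chain component $H'$ with $|H'|\ge2$ lies inside a previous chain component $H$. By (1), it is contained in or disjoint from each intervention just performed. So $H'$ lies in $K_H\cap Q_1$, in $K_H\cap Q_2$, or in a component of $G^*[H]-K_H$. In each case $|H'|\le\lceil|H|/2\rceil$. After at most $\lceil\log_2 n\rceil$ rounds, all chain components are singletons and $\mathcal E_{\mathcal I}(G^*)=G^*$.

*Cost of a round.* Write $\nu=\nu_k(G^*)$. Let $C$ be the union of the interventions in a verifying set attaining $\nu$, so that $|C|\le k\nu$. By Lemma 7, $C$ meets every covered edge of $G^*$.

Let $H$ be a chain component with $|H|\ge2$ at the start of the round, and put $c_H=|C\cap H|$. By Lemma 9, the covered edges of $G^*[H]$ are covered in $G^*$, so $C\cap H$ is a vertex cover of them. Applying Lemma 10 to $K_H$ and to any single edge of $G^*[H]$ gives $c_H\ge\lfloor|K_H|/2\rfloor$ and $c_H\ge1$. Hence

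$$|Q_2\cap H|\le c_H\qquad\text{and}\qquad|Q_1\cap H|\le c_H+1\le 2c_H.$$

Summing over the disjoint components gives $|Q_2|\le k\nu$ and $|Q_1|\le2k\nu$. The round therefore uses $\lceil|Q_1|/k\rceil+\lceil|Q_2|/k\rceil\le3\nu$ interventions, and the whole algorithm uses at most $3\lceil\log_2 n\rceil\cdot\nu$. ∎
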